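\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
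\newcommand{\op}{\mathrm{op}}
\newcommand{\GCN}{\mathrm{GCN}}

\title{Semi-Supervised Learning on Graphs\\ without Bounded Receptive Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are routinely trained on graphs in which one node influences a large part of the others. The oracle inequality of Chen, Donnat, Klopp and Schmidt-Hieber for semi-supervised node regression is uninformative in this regime, since its stochastic error grows with the square of the receptive field. We prove an oracle inequality that implies theirs, is two-sided with leading constants arbitrarily close to one, and needs no locality assumption. For networks with a stable readout, a spectral norm takes the place of the receptive field. As a consequence, for the normalized graph convolution and an $\alpha$-H\"older readout of $d$ variables, we find that the minimax risk on the least favorable graph with $n$ nodes and label probability $\pi$ is of exact order
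\[
(n\pi)^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}{2\max(\alpha,1)+d}} .
\]
Thus the rate for independent data is attainable on every graph if $\alpha\ge1$, while rougher readouts can pay a polynomial price. The results extend to compositional readouts.
\end{abstract}

\section{Introduction}
In semi-supervised node regression, features are observed at all $n$ nodes of a graph and responses at a random fraction $\pi$ of them. A GNN mixes the features along the edges and applies a common readout at each node. The mixing makes the inputs of the readout dependent, and a statistical theory has to say what this dependence costs.

Chen, Donnat, Klopp and Schmidt-Hieber \cite{CDKS} gave a nonparametric answer under a locality assumption: each nodal loss involves at most $m$ feature vectors, and each feature vector enters at most $m$ losses. Their main result \cite[Theorem~1]{CDKS} bounds the prediction error by a multiple of the approximation error, the optimization error, and a stochastic error whose main term is
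\begin{equation}\label{old}
\frac{m^2}{\pi}\cdot\frac{F^2\log\cN(\delta)}{n}.
\end{equation}
Here $F$ bounds the functions in the model and $\cN(\delta)$ is its covering number. For compositional H\"older readouts with complexity exponent $p$ (equal to $d/\alpha$ for a H\"older ball), they deduce the rate $m^2\pi^{-1}n^{-2/(2+p)}\log^3n$ \cite[Theorem~2]{CDKS}.

This rate does not tend to zero once $m\ge n^{1/(2+p)}$. The experiments in \cite{CDKS} suggest that large degrees do much less harm when the convolution is normalized, and the authors ask whether spectral information can replace the worst-case receptive field. We answer this question with three results.
\begin{enumerate}[label=(\roman*)]
\item \textbf{An oracle inequality without locality} (Theorem~\ref{main}). Up to factors close to one and a stochastic remainder, the prediction error \emph{equals} the sum of the approximation and optimization errors. Dependence enters through an index that never exceeds $m$ and, for stable networks, is controlled by a spectral norm.
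\item \textbf{Rates that do not involve the degrees} (Theorem~\ref{rate}). With the normalized convolution and a Lipschitz compositional readout, a least-squares GNN estimator converges at the rate $(n\pi)^{-2/(2+p)}$ on every graph, with no logarithmic factor.
\item \textbf{A transition at Lipschitz smoothness} (Theorem~\ref{lower}). For rougher readouts a second term appears, and we prove that no estimator avoids it. This determines the worst-case minimax rate for every H\"older ball, and for all compositions whose layers have smoothness all at least one or all at most one.
\end{enumerate}

The graph coloring argument of \cite{CDKS} needs many nodes with disjoint neighborhoods, and a dense graph may have none. We count instead the nodes at which the error exceeds a given level. If many of these errors are to drop below a slightly lower level, the features must move far in Talagrand's convex distance \cite{Tal}, and the spectral norm says how far. The counts therefore concentrate, and we integrate over the levels. Appendix~\ref{related} discusses earlier work and the origin of the tools.

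Section~\ref{setting} recalls the model, Section~\ref{results} states the results, and Section~\ref{concl} lists open questions. The proofs are in the Appendix.

\emph{Notation}: We write $[n]=\{1,\ldots,n\}$, and $\lfloor\cdot\rfloor$ is the usual integer part. For a matrix $\bB$, $|\bB|$ is the matrix of absolute values, $\|\bB\|_{\op}$ the spectral norm, and $\|\bB\|_{1,\infty}$ the largest absolute row sum. Vector norms are $|\cdot|_2$ and $|\cdot|_\infty$. The rows of $x\in[0,1]^{n\times d}$ are $x_1,\ldots,x_n$. For $f:[0,1]^{n\times d}\to\R^n$ we put $\|f\|_\infty=\max_i\sup_x|f_i(x)|$. Functions, estimators and infima are assumed measurable. Unless they are called universal, the constants $c,C,C_0$ and those in $\lesssim,\asymp$ depend only on the parameters $q,\boldsymbol d,\boldsymbol t,\boldsymbol\alpha,K,k,\beta,M$ introduced below. They never depend on $n$, $\pi$, the graph or the feature distributions.

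\section{Statistical setting}\label{setting}
We use the model of \cite{CDKS}, with $n\ge3$. The rows $X_1,\ldots,X_n\in[0,1]^d$ of $\bX$ are independent, with arbitrary and possibly different distributions. The responses are
\[
Y_i=f_i^*(\bX)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1).
\]
One observes $\bX$, the indicators $\omega_i\sim\mathrm{Bernoulli}(\pi)$, and those $Y_i$ with $\omega_i=1$. All $X_i,\varepsilon_i,\omega_i$ are independent. Put $\|g\|_n^2=n^{-1}\sum_ig_i(\bX)^2$ and, for deterministic $g$, $\|g\|_2^2=\E\|g\|_n^2$. With $\bX'$ an independent copy of $\bX$, the prediction error is
\[
\cR(\widetilde f,f^*)=\E\Big[\frac1n\sum_{i=1}^n\big(\widetilde f_i(\bX')-f_i^*(\bX')\big)^2\Big].
\]

The oracle inequality allows any bounded $f^*$. For the rates, we fix a propagation operator $\bS\in\R^{n\times n}$ and take the class $\cT=\cT(\bS)$ of \cite[Theorem~2]{CDKS}. Its elements are
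\begin{equation}\label{target}
f_i(x)=\varphi(\psi_i(x)),\qquad \psi(x)=\sum_{\ell=1}^k\theta_\ell\bS^\ell x,\qquad \varphi=g_q\circ\cdots\circ g_0 .
\end{equation}
Here $\psi_i$ is the $i$-th row of $\psi$, $|\theta_\ell|\le\beta$, and the entries of $\psi$ are required to stay in $[-M,M]$, where $M\ge1$. The layer $g_i$ maps $[a_i,b_i]^{d_i}$ to $[a_{i+1},b_{i+1}]^{d_{i+1}}$, with $d_0=d$, $d_{q+1}=1$, $|a_i|,|b_i|\le K$ and $[a_0,b_0]\supseteq[-M,M]$. Each component of $g_i$ depends on at most $t_i$ variables and has $\alpha_i$-H\"older norm at most $K$. This norm is the sum of the sup-norms of the partial derivatives of order less than $\alpha_i$ and the H\"older seminorms of those of the highest such order. Three exponents summarize the class:
\[
\alpha_i^*=\alpha_i\prod_{\ell>i}(\alpha_\ell\wedge1),\qquad p=\max_{0\le i\le q}\frac{t_i}{\alpha_i^*},\qquad \gamma=\prod_{i=0}^q(\alpha_i\wedge1).
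\]
The H\"older ball is the case $q=0$, $t_0=d$, in which $p=d/\alpha$ and $\gamma=\alpha\wedge1$.

The graph enters our bounds through
\begin{equation}\label{defP}
\bP=\sum_{\ell=1}^k|\bS^\ell|,\qquad \lambda=\|\bP\|_{\op},\qquad m=1\vee\max_j\big|\{i:\bP_{ij}\ne0\}\big| .
\end{equation}
For an undirected graph with adjacency matrix $\bA$, let $\widetilde\bA=\bA+\bI$, and let $\bD,\widetilde\bD$ be the corresponding degree matrices. The normalized convolution $\bS_{\GCN}=\widetilde\bD^{-1/2}\widetilde\bA\widetilde\bD^{-1/2}$ of \cite{KW} is nonnegative, symmetric and similar to a stochastic matrix. Hence it has $\lambda\le k$ on every graph, although $m$ can equal $n$. By the same similarity, the averaging operator $\bD^{-1}\bA$ has $\lambda\le k\sqrt b$ if the ratio of any two nonzero degrees is at most $b$. We give this operator a zero row at each isolated node.

\section{Estimation using GNNs}\label{results}
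The networks are those of \cite{CDKS}, with $k$ convolutional layers. The class $\cF(\bS,k,L_2,\boldsymbol w,s,F)$ consists of the maps
\[
f_i(x)=h\Big(\Big(\sum_{\ell=1}^kc_\ell\,\bS^\ell x\,\bW_1\cdots\bW_\ell\Big)_{i,\cdot}\Big),\qquad c_\ell\in[-1,1],\quad \bW_\ell\in[-1,1]^{d\times d}.
\]
The readout $h$ is a ReLU network of depth $L_2$ and widths $\boldsymbol w$, truncated to $[-F,F]$. It has at most $s$ nonzero parameters, all in $[-1,1]$. A least-squares estimator over a class $\cF$ is any minimizer of $\sum_i\omega_i(Y_i-f_i(\bX))^2$ over $\cF$.

\subsection{Oracle-type inequality}
Let $\cF$ be any class of maps $[0,1]^{n\times d}\to\R^n$. An estimator $\widetilde f$ with values in $\cF$ has optimization error
\[
\Delta_n=\E\Big[\frac1n\sum_i\omega_i\big(Y_i-\widetilde f_i(\bX)\big)^2-\inf_{f\in\cF}\frac1n\sum_i\omega_i\big(Y_i-f_i(\bX)\big)^2\Big].
\]
Let $\cN(v)$ be the least number of closed sup-norm balls of radius $v\ge0$ that cover $\cF$, so that $\cN(0)=|\cF|$. Put $H(v)=1+\log\cN(v)$. We measure dependence at a resolution $v$ as well.

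\begin{definition}\label{diffuse}
Let $\Gamma,v>0$. A map $g:[0,1]^{n\times d}\to\R^n$ is \emph{$(\Gamma,v)$-diffuse} if at least one of the following holds.
\begin{itemize}
\item[(S)] There is an $n\times n$ matrix $\bB$ with nonnegative entries and $\|\bB\|_{\op}^2\le\Gamma$ such that, for all $i,x,y$,
\[
|g_i(x)-g_i(y)|>v\quad\Longrightarrow\quad\sum_j\bB_{ij}\one\{x_j\ne y_j\}\ge1 .
\]
\item[(L)] Each row $x_j$ influences at most $\Gamma$ of the components $g_i$.
\end{itemize}
The \emph{dependence index} $\Gamma(v)$ is the infimum of all $\Gamma$ such that $(|f_i-f_i^*|)_{i\in[n]}$ is $(\Gamma,v)$-diffuse for every $f\in\cF$.
\end{definition}

The index is nonincreasing in $v$ and is always at most $n$. Under \cite[Assumption~1]{CDKS} it is at most the parameter $m$ of that assumption, by (L). Condition (S) allows every feature to influence every node.

\begin{theorem}\label{main}
Let $F\ge1$ and $\|f\|_\infty\le F$ for all $f\in\cF\cup\{f^*\}$. Let $\delta\in[0,1]$ satisfy $H(\delta)<\infty$, and let $\eta\in(0,1/24]$. For an estimator $\widetilde f$ with values in $\cF$, put
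\[
Q=\inf_{f\in\cF}\|f-f^*\|_2^2+\frac{\Delta_n}{\pi},\qquad
\cD=\int_0^{2F}u\,\min\Big\{1,\frac{\Gamma(\delta+\eta u)\,H(\delta+\eta u)}{\eta n}\Big\}\,du .
\]
Then, with a universal constant $C$,
\[
\big|\cR(\widetilde f,f^*)-Q\big|\le24\eta\,Q+C\Big(\frac{F^2H(\delta)}{\eta n\pi}+F\delta+\cD\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{proof-main}. The label probability does not enter $\cD$, and the dependence index enters nowhere else. If $\Gamma(\cdot)\le m$, then $\cD\le2F^2mH(\delta)/(\eta n)$, and so
\begin{equation}\label{local}
\big|\cR(\widetilde f,f^*)-Q\big|\le24\eta\,Q+C\Big[\Big(m+\frac1\pi\Big)\frac{F^2H(\delta)}{\eta n}+F\delta\Big].
\end{equation}
This special case already implies both halves of \cite[Theorem~1]{CDKS}, with their $\varepsilon$ equal to $24\eta$. In the upper bound, the leading constant $2(1+\varepsilon)^2$ becomes $1+\varepsilon$, and $m^2/\pi$ in \eqref{old} becomes $m+1/\pi$. Their lower bound, whose main term is $(1-\varepsilon)^2\Delta_n$, follows on multiplying ours by $\pi$ and dropping the approximation error.

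The larger gain comes from (S). For $L>0$, $\gamma\in(0,1]$ and $\tau\ge0$, call $f$ \emph{$(L,\gamma,\tau)$-stable} if
\begin{equation}\label{stable}
|f_i(x)-f_i(y)|\le L\Big(\sum_j\bP_{ij}|x_j-y_j|_\infty\Big)^\gamma+\tau\qquad\text{for all }i,x,y.
\end{equation}
For instance, a GNN whose readout is $L$-Lipschitz for $|\cdot|_\infty$ is $(Ld^k,1,0)$-stable.

\begin{proposition}\label{spectral}
If $f^*$ is $(L,\gamma,0)$-stable and every $f\in\cF$ is $(L,\gamma,\tau)$-stable, then
\[
\Gamma(v)\le\lambda^2(4L/v)^{2/\gamma}\qquad\text{for all }v>0\text{ with }v\ge2\tau .
\]
\end{proposition}

Some constraint on the readout is necessary. Take $\bS_{\GCN}$ on the complete graph, $d=k=F=1$, uniform features and $f^*=0$. Every node receives the feature mean $\overline X$. Let $y_0$ be the mean observed label, truncated to $[-1,1]$. The truncation of $z\mapsto y_0+n(z-\overline X)$ is a ReLU network of depth and sparsity $O(\log n)$, and it minimizes the training loss. Its prediction error tends to one, because $\overline X{}'-\overline X$ is of order $n^{-1/2}$.

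\subsection{Approximation with stable GNNs}
Imposing stability does not change the approximation rate of \cite{CDKS}.

\begin{lemma}\label{approx}
Let $L=K^{q+1}\beta^\gamma$.
\begin{enumerate}[label=(\roman*)]
\item Every $f\in\cT$ is $(L,\gamma,0)$-stable. Every function within sup-distance $\tau$ of an element of $\cT$ is $(L,\gamma,2\tau)$-stable.
\item For $0<v\le K$, $\cT$ has a $v$-cover $\cT_v\subseteq\cT$ with $1+\log|\cT_v|\lesssim v^{-p}$.
\item There is $C_0\ge1$ with the following property. For $\tau\in[n^{-1/(2+p)},1]$, some class $\cF_\tau=\cF(\bS,k,L_2,\boldsymbol w,s,K)$ with $L_2\lesssim\log n$, widths $\lesssim\tau^{-p}$ and $s\lesssim\tau^{-p}\log n$ approximates every element of $\cT$ within $C_0\tau$ in sup-norm. If $\|\bS\|_{1,\infty}\le n$, this class has $H(1/n)\lesssim\tau^{-p}\log^3n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{proof-approx}. We use two subclasses of $\cF_\tau$. The class $\cF_\tau^{\rm st}$ consists of its $(L,\gamma,2C_0\tau)$-stable members. The finite class $\cF_\tau^\circ\subseteq\cF_\tau^{\rm st}$ is obtained by choosing, for each element of $\cT_\tau$, one network of $\cF_\tau$ within distance $C_0\tau$.

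\subsection{Convergence rate of the least-squares estimator}
For $x\in(0,1]$, put $\rho_p(x)=x^{1\wedge(2/p)}$ if $p\ne2$, and $\rho_2(x)=x\log(e/x)$.

\begin{theorem}\label{rate}
Let $n\pi\ge1$ and $\tau=(n\pi)^{-1/(2+p)}$, and let $\widehat f$ be a least-squares estimator over $\cF_\tau^\circ$. For every operator $\bS$ and all feature distributions,
\[
\sup_{f^*\in\cT}\cR(\widehat f,f^*)\lesssim(n\pi)^{-\frac2{2+p}}+\min\Big\{\Big(\frac{\lambda^2}n\Big)^{\frac2{p+2/\gamma}},\ \rho_p\Big(\frac mn\Big)\Big\}.
\]
In particular, if $\bS=\bS_{\GCN}$ and all $\alpha_i\ge1$, the risk is $\lesssim(n\pi)^{-2/(2+p)}$ on every graph.
\end{theorem}

In the spectral bound, the finite class only serves to remove logarithms. The next result treats all stable networks, as well as the unconstrained estimator of \cite{CDKS}.

\begin{corollary}\label{nets}
Let $\|\bS\|_{1,\infty}\le n$. We have $\sup_{f^*\in\cT}\cR(\widehat f,f^*)\lesssim\tau^2$ if $\widehat f$ is a least-squares estimator
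\begin{enumerate}[label=(\roman*)]
\item over $\cF_\tau^{\rm st}$, with $\tau=1\wedge\max\big\{(\log^3n/(n\pi))^{1/(2+p)},\,(\lambda^2\log^4n/n)^{1/(p+2/\gamma)}\big\}$; or
\item over $\cF_\tau$, with $\tau=1\wedge\big((m+1/\pi)\log^3n/n\big)^{1/(2+p)}$.
\end{enumerate}
\end{corollary}

At a hub, $\bS_{\GCN}$ can have a large row sum, and the range condition on $\psi$ then forces small coefficients. This restriction can be lifted. Let $\cT^{\rm clip}\supseteq\cT$ be defined by \eqref{target} with arbitrary $\theta\in[-\beta,\beta]^k$, the entries of $\psi$ being truncated to $[-M,M]$ before $\varphi$ is applied.

\begin{corollary}\label{hubs}
Let $\bS=\bS_{\GCN}$ on any graph, and let $n\pi\ge1$. Least squares over a suitable finite subset of $\cT^{\rm clip}$ satisfies
\[
\sup_{f^*\in\cT^{\rm clip}}\cR(\widehat f,f^*)\lesssim(n\pi)^{-\frac2{2+p}}+n^{-\frac2{p+2/\gamma}}+\frac{\log n}{n\pi}.
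\]
\end{corollary}

These three statements are proved in Appendix~\ref{proof-rate}.

\subsection{Minimax lower bounds}
Let $\fM(\bS)$ be the supremum over the feature distributions of $\inf_{\widetilde f}\sup_{f^*\in\cT(\bS)}\cR(\widetilde f,f^*)$. The infimum is over all estimators, which may use the graph and the feature distributions. Fix an index $i_*$ with $t_{i_*}/\alpha_{i_*}^*=p$, and put $\gamma_*=\gamma\cdot(\alpha_{i_*}\vee1)$.

\begin{theorem}\label{lower}
Suppose that $n\pi\ge1$, $\beta\ge1$, $t_{i_*}\le\min(d_0,\ldots,d_{i_*})$, and that $K$ exceeds a constant depending on $q,\boldsymbol t,\boldsymbol\alpha,M$.
\begin{enumerate}[label=(\roman*)]
\item On the empty graph, $\bS_{\GCN}=\bI$ and $\fM(\bI)\gtrsim(n\pi)^{-2/(2+p)}$.
\item On some disjoint union of cliques, $\fM(\bS_{\GCN})\gtrsim n^{-2/(p+2/\gamma_*)}$.
\item For every integer $1\le b<n$, there is a graph on which $\bS=\bD^{-1}\bA$ has $\lambda^2\le k^2b$ and $\fM(\bS)\gtrsim(b/n)^{2/(p+2/\gamma_*)}$.
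\item For every integer $2\le m\le n$, there is a graph with components of size at most $m$ on which $\fM(\bD^{-1}\bA)\gtrsim(m/n)^{1\wedge(2/p)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof-lower}. The conditions on $t_{i_*}$ and $K$ are of the kind already used for independent data \cite[Theorem~3]{SH}. By (iii), the dependence on $\lambda$ in Theorem~\ref{rate} is optimal whenever $\alpha_{i_*}\le1$. By (iv), the dependence on $m$ is optimal, apart from a logarithm at $p=2$. Parts (i) and (ii), together with Theorem~\ref{rate}, give the following.

\begin{corollary}\label{minimax}
Under the conditions of Theorem~\ref{lower}, suppose that $\gamma=1$ or $\alpha_{i_*}\le1$. Then, the maximum being over all undirected graphs on $n$ nodes,
\[
\max\fM(\bS_{\GCN})\asymp(n\pi)^{-\frac2{2+p}}+n^{-\frac2{p+2/\gamma}} .
\]
For the H\"older ball with any $\alpha>0$, this is $(n\pi)^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(2(\alpha\vee1)+d)}$.
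\end{corollary}

The exponent for $\alpha<1$ has a simple origin. The mean feature of a clique of size $h^{-2}$ moves by about $h$ between training and testing. If $h^{-d}$ such cliques sit at separate locations, so that $n=h^{-d-2}$, each reveals the readout at one point and is tested at distance $h$ from it. The squared error $h^{2\alpha}$ remains even if all labels are observed without noise.

\section{Conclusion}\label{concl}
A bounded receptive field is not needed for learning from a single graph. With normalized propagation and a stable readout, dependence leaves the rate unchanged for Lipschitz targets. For rougher H\"older targets, its worst-case cost is the additive term $n^{-2\alpha/(d+2)}$.

Several questions remain. If $\alpha_{i_*}>1$, the spectral exponents in Theorems~\ref{rate} and~\ref{lower} differ, which matters when $\gamma<1$ or when $\lambda$ grows. Parts (ii) and (iii) of Theorem~\ref{lower} use node-dependent feature distributions, as the model allows, and identically distributed features may permit faster rates. Finally, our estimators use the smoothness parameters, and we make no claim that they can be computed efficiently.

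\appendix
\section{Related works}\label{related}
The closest work is \cite{CDKS}, from which we take the model, the network class, and its approximation and entropy bounds. These build on Schmidt-Hieber \cite{SH}. We know of no later published improvement of \cite[Theorems~1 and~2]{CDKS}.

Spectral norms have appeared in bounds on the generalization gap of GNNs. Verma and Zhang \cite{VZ} use them to control algorithmic stability, and Ju et al.\ \cite{Ju} use them in place of the maximum degree in PAC-Bayesian bounds. There the norm measures the size or sensitivity of the network. Here it controls the dependence between nodal losses and leads to fast nonparametric rates. Minimax lower bounds are given in \cite{GP} for classes of ReLU message-passing networks, and in \cite{KZ} for smooth signals on graphs. Both concern other models.

Our tools have the following sources. The use of the convex distance for counting functions goes back to Talagrand \cite{Tal}. Case (L) of Lemma~\ref{counts} is a form of the read-$k$ Chernoff bound of Gavinsky et al.\ \cite{GLSS}, derived here from Finner's inequality \cite{Fin}. Bounding empirical norms by counting exceedances is the idea of Mendelson's small-ball method \cite{Men}. Ziemann and Tu \cite{ZT} showed for time series that dependence can be confined to the comparison of empirical and population norms. Lemma~\ref{noise} is a standard offset argument, as in \cite{LRS}. An entropy integral without a square root, analogous to $\cD$, controls realizable online regression in Doron-Arad, Mehalel and Mossel \cite{DMM}. The lower bounds use Assouad's method \cite{Tsy} and the embedding of bumps into a composition from \cite[Theorem~3]{SH}.

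\section{Key supporting lemmas and proofs}
We use two published inequalities for independent $X_1,\ldots,X_n$.

\emph{Talagrand's inequality} \cite[Theorem~4.1.1]{Tal}. Put
\[
d_T(x,A)=\sup_{c\in[0,\infty)^n,\ |c|_2\le1}\ \inf_{y\in A}\ \sum_jc_j\one\{x_j\ne y_j\}.
\]
If $d_T(x,A)\ge t\ge0$ for all $x\in A'$, then $\P(\bX\in A)\,\P(\bX\in A')\le e^{-t^2/4}$.

\emph{Finner's inequality} \cite{Fin}. If $U_1,\ldots,U_n$ are nonnegative functions of $\bX$ and each $X_j$ influences at most $\Gamma$ of them, then $\E\prod_iU_i\le\prod_i(\E U_i^\Gamma)^{1/\Gamma}$. For $\Gamma<1$ this is trivial, since the $U_i$ are constant.

We also use two elementary facts. First, integrating the tail shows that for $\xi\ge0$ and $N\ge1$,
\begin{equation}\label{tail}
\P(\xi>t)\le Ne^{-t^2/(4\Gamma)}\ \text{ for all }t>0\quad\Longrightarrow\quad\E\xi^2\le4\Gamma(1+\log N).
\end{equation}
Second, $\cF$ has a $2v$-cover of size at most $\cN(v)$ that is contained in $\cF$: pick one element of $\cF$ in each ball of a minimal $v$-cover.

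\begin{lemma}\label{counts}
Let $g$ be $(\Gamma,v)$-diffuse and let $u\in\R$. Put
\[
U(x)=|\{i:g_i(x)>u\}|^{1/2},\qquad V(x)=|\{i:g_i(x)>u-v\}|^{1/2},
\]
and write $U=U(\bX)$, $V=V(\bX)$. For all $t>0$,
\[
\P\big(V\le\sqrt{\E U^2}-t\big)\le e^{1-t^2/(4\Gamma)},\qquad\P\big(U\ge\sqrt{\E V^2}+t\big)\le e^{1-t^2/(4\Gamma)}.
\]
\end{lemma}

\begin{proof}
\emph{Case (S).} Let $a>b\ge0$ and take $x,y$ with $U(x)\ge a$ and $V(y)\le b$. Put $I=\{i:g_i(x)>u\}$ and $c=\bB^\top\one_I$. The vector $c$ is nonnegative, does not depend on $y$, and satisfies $|c|_2\le\sqrt\Gamma\,U(x)$. At least $U(x)^2-b^2$ indices $i\in I$ have $g_i(y)\le u-v$, and (S) applies to each of them. Therefore
\[
\sum_jc_j\one\{x_j\ne y_j\}=\sum_{i\in I}\sum_j\bB_{ij}\one\{x_j\ne y_j\}\ge U(x)^2-b^2\ge U(x)(a-b).
\]
Hence $d_T(x,\{V\le b\})\ge(a-b)/\sqrt\Gamma$, and Talagrand's inequality gives
\begin{equation}\label{twoset}
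\P(U\ge a)\,\P(V\le b)\le e^{-(a-b)^2/(4\Gamma)}.
\end{equation}
This holds for all real $a>b$, being trivial if one of the two events is empty.

Let $b=\sqrt{\E U^2}-t$ and assume that $p_0=\P(V\le b)>0$, so that $b\ge0$. By \eqref{twoset} and \eqref{tail}, $\E(U-b)_+^2\le4\Gamma(1+\log(1/p_0))$. Minkowski's inequality, applied to $U\le b+(U-b)_+$, gives $t^2\le\E(U-b)_+^2$. Solving for $p_0$ proves the first claim.

Now let $a=\sqrt{\E V^2}+t$ and assume that $p_1=\P(U\ge a)>0$. In the same way, $a\le V+(a-V)_+$ gives $t^2\le\E(a-V)_+^2\le4\Gamma(1+\log(1/p_1))$. This is the second claim.

\emph{Case (L).} Put $\mu=\E U^2$. We may assume $\mu>0$. For every real $s$, Finner's inequality yields
\[
\E e^{sU^2/\Gamma}\le\prod_i\big(1+(e^s-1)\P(g_i(\bX)>u)\big)^{1/\Gamma}\le e^{\mu(e^s-1)/\Gamma}.
\]
Given $y>0$, choose $e^s=\sqrt{y/\mu}$. Since $s\ge1-e^{-s}$, we have $\mu(e^s-1)-sy\le-(\sqrt y-\sqrt\mu)^2$. Markov's inequality bounds $\P(U^2\ge y)$ for $y>\mu$, and $\P(U^2\le y)$ for $y<\mu$, by $e^{-(\sqrt y-\sqrt\mu)^2/\Gamma}$. The case $y=0$ follows by taking a limit. Both claims now follow from $U\le V$.
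\end{proof}

The next lemma compares the error at the training features with the error at new features.

\begin{lemma}\label{transfer}
In the setting of Theorem~\ref{main}, put $\kappa=(1+\eta)/(1-5\eta)^2$ and $E_1=90F\delta+32\cD$. Every estimator $\widetilde f$ with values in $\cF$ satisfies
\[
\cR(\widetilde f,f^*)\le\kappa\,\E\|\widetilde f-f^*\|_n^2+E_1,\qquad\E\|\widetilde f-f^*\|_n^2\le\kappa\,\cR(\widetilde f,f^*)+E_1 .
\]
\end{lemma}

\begin{proof}
For deterministic $f\in\cF$, put $N_f(u)=|\{i:|f_i(\bX)-f_i^*(\bX)|>u\}|$ and $\overline N_f(u)=\E N_f(u)$. Fix $u>0$, let $r=\delta+\eta u$, and take $\Gamma>\Gamma(r)$. Let $\cF'\subseteq\cF$ be a $2r$-cover of size at most $\cN(r)$, and define
\[
\xi=\max_{f'\in\cF'}\Big(\overline N_{f'}(u-2r)^{1/2}-N_{f'}(u-3r)^{1/2}\Big)_+ .
\]
Lemma~\ref{counts}, a union bound and \eqref{tail} give $\E\xi^2\le4\Gamma(2+\log\cN(r))\le8\Gamma H(r)$. If $f\in\cF$ and $f'\in\cF'$ are within distance $2r$, then
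\[
\overline N_f(u)^{1/2}\le\overline N_{f'}(u-2r)^{1/2}\le N_{f'}(u-3r)^{1/2}+\xi\le N_f(u-5r)^{1/2}+\xi .
\]
This holds simultaneously for all $f\in\cF$, so we may substitute $f=\widetilde f$. We square, using $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$, take expectations, and let $\Gamma\downarrow\Gamma(r)$. Since also $\overline N_f\le n$, we get
\[
\frac1n\E\overline N_{\widetilde f}(u)\le\frac{1+\eta}n\,\E N_{\widetilde f}\big((1-5\eta)u-5\delta\big)+\min\Big\{1,\frac{16\,\Gamma(r)H(r)}{\eta n}\Big\}.
\]
Integrate against $2u\,du$ over $(0,2F)$. The left side gives $\cR(\widetilde f,f^*)$, because $\bX'$ is independent of $\widetilde f$. The last term gives at most $32\cD$. For $z\in[0,2F]$,
\[
\int_0^\infty2u\,\one\{z>(1-5\eta)u-5\delta\}\,du=\frac{(z+5\delta)^2}{(1-5\eta)^2}\le\frac{z^2+45F\delta}{(1-5\eta)^2}.
\]
Since $1/\kappa\ge1-11\eta\ge1/2$, the first inequality follows. For the second, exchange $N$ and $\overline N$ throughout and use the second bound of Lemma~\ref{counts}.
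\end{proof}

The labels are treated conditionally on $\bX$, where the graph plays no role. Define
\[
\cL(f)=\frac1{n\pi}\sum_i\omega_i\big[(Y_i-f_i(\bX))^2-\varepsilon_i^2\big].
\]

\begin{lemma}\label{noise}
In the setting of Theorem~\ref{main}, there is an integrable random variable $W$ with $\E W\le E_2:=9F^2H(\delta)/(\eta n\pi)+28F\delta$ such that
\[
\big|\cL(f)-\|f-f^*\|_n^2\big|\le\eta\|f-f^*\|_n^2+W\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
Condition on $\bX$, fix $f\in\cF$, and put $z_i=f_i(\bX)-f_i^*(\bX)$. Then $n\pi\cL(f)=\sum_i\omega_i(z_i^2-2\varepsilon_iz_i)$. Let $s=\pm\eta/(9F^2)$ and $y_i=(s+2s^2)z_i^2$. As $z_i^2\le4F^2$, we have $|y_i|\le\frac54|s|z_i^2\le1$, and so
\[
e^{y_i}-1\le y_i+y_i^2\le(s+9F^2s^2)z_i^2=(s+\eta|s|)z_i^2 .
\]
Moreover, $\E\exp(s\omega_i(z_i^2-2\varepsilon_iz_i))=1+\pi(e^{y_i}-1)\le\exp(\pi(e^{y_i}-1))$. By independence, for both signs,
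\[
\E\exp\Big\{|s|n\pi\Big[\pm\big(\cL(f)-\|f-f^*\|_n^2\big)-\eta\|f-f^*\|_n^2\Big]\Big\}\le1 .
\]
Let $W_0$ be the maximum of the square bracket over both signs and over a $2\delta$-cover in $\cF$ of size at most $\cN(\delta)$. Jensen's inequality gives $\E W_0\le\log(2\cN(\delta))/(|s|n\pi)\le9F^2H(\delta)/(\eta n\pi)$.

Passing from $f$ to a nearest element of the cover changes each $z_i$ by at most $2\delta$ and each $z_i^2$ by at most $8F\delta$. Hence we may take
\[
W=W_0+16F\delta+\frac1{n\pi}\sum_i\omega_i\big(8F\delta+4\delta|\varepsilon_i|\big).\qedhere
\]
\end{proof}

For the lower bounds we use the following form of Assouad's lemma.

\begin{lemma}\label{assouad}
Let $\phi^a:[0,1]^{n\times d}\to\R^n$ be finitely many bounded maps with $\phi_i^a(x)\phi_i^{a'}(x)=0$ for all $i,x$ and $a\ne a'$. For a binary vector $\sigma$, put $f^\sigma=\sum_a\sigma_a\phi^a$. With $D_a=\sum_i\omega_i\phi_i^a(\bX)^2$, every estimator satisfies
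\[
\max_\sigma\cR(\widetilde f,f^\sigma)\ge\frac18\sum_a\|\phi^a\|_2^2\,\P(D_a\le1).
\]
\end{lemma}

\begin{proof}
Since the supports are disjoint,
\[
\cR(\widetilde f,f^\sigma)\ge\sum_a\frac1n\sum_i\E_\sigma\Big[\big(\widetilde f_i(\bX')-\sigma_a\phi_i^a(\bX')\big)^2\one\{\phi_i^a(\bX')\ne0\}\Big].
\]
Average over $\sigma$. In the term indexed by $a$, pair the vectors that differ only in $\sigma_a$, and condition on $\bX,\bX',\omega$. The two laws $P_0,P_1$ of the observed labels are Gaussian with identity covariance, and their means are at distance $\sqrt{D_a}$. If $D_a\le1$, then $\int dP_0\wedge dP_1\ge2\P(\varepsilon_1>1/2)\ge1/2$. Since $T^2+(T-z)^2\ge z^2/2$, every statistic $T$ then satisfies $\frac12\E_0T^2+\frac12\E_1(T-z)^2\ge z^2/8$. Take $z=\phi_i^a(\bX')$ and use that $\bX'$ is independent of $D_a$.
\end{proof}

\section{Proof of main theorems}
\subsection{Proof of Theorem~\ref{main} and Proposition~\ref{spectral}}\label{proof-main}
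\begin{proof}[Proof of Theorem~\ref{main}]
Write $R=\cR(\widetilde f,f^*)$ and
\[
T=\E\|\widetilde f-f^*\|_n^2,\qquad A=\inf_{f\in\cF}\|f-f^*\|_2^2,\qquad A_n=\E\inf_{f\in\cF}\|f-f^*\|_n^2 .
\]
By definition, $\E\cL(\widetilde f)=\E\inf_{f\in\cF}\cL(f)+\Delta_n/\pi$. We also note that $\kappa\ge1$ and $(1-\eta)/\kappa\ge1-12\eta\ge1/2$.

\textbf{Step (I): Upper bound.} For fixed $f$ we have $\E\cL(f)=\|f-f^*\|_2^2$. Thus $\E\cL(\widetilde f)\le Q$, and Lemma~\ref{noise} gives $(1-\eta)T\le Q+E_2$. By Lemma~\ref{transfer},
\[
R\le\frac{Q+E_2}{1-12\eta}+E_1\le(1+24\eta)Q+2E_2+E_1 .
\]

\textbf{Step (II): Comparing $A_n$ with $A$.} Let $\bar f$ minimize $\|f-f^*\|_n$ over a finite $2\delta$-cover contained in $\cF$. Then $\E\|\bar f-f^*\|_n^2\le A_n+8F\delta$. Lemma~\ref{transfer}, applied to $\bar f$, yields $A\le\cR(\bar f,f^*)\le\kappa(A_n+8F\delta)+E_1$. Hence $A_n\ge A/\kappa-8F\delta-E_1$.

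\textbf{Step (III): Lower bound.} Two applications of Lemma~\ref{noise} give
\[
(1+\eta)T+E_2\ge\E\cL(\widetilde f)\ge(1-\eta)A_n-E_2+\Delta_n/\pi .
\]
Combining this with Step (II) and with $R\ge T/\kappa-E_1$, we obtain
\[
R\ge\frac{(1-\eta)^2}{\kappa^2}\,Q-2E_2-8F\delta-2E_1 .
\]
The coefficient of $Q$ is at least $(1-12\eta)^2\ge1-24\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spectral}]
Put $g_i=|f_i-f_i^*|$. Since $|x_j-y_j|_\infty\le\one\{x_j\ne y_j\}$,
\[
|g_i(x)-g_i(y)|\le2L\Big(\sum_j\bP_{ij}\one\{x_j\ne y_j\}\Big)^\gamma+\tau .
\]
If the left side exceeds $v\ge2\tau$, the sum exceeds $(v/(4L))^{1/\gamma}$. So (S) holds with $\bB=(4L/v)^{1/\gamma}\bP$.
\end{proof}

\subsection{Proof of Theorem~\ref{rate} and Corollaries~\ref{nets} and~\ref{hubs}}\label{proof-rate}
We apply Theorem~\ref{main} with $\eta=1/24$, $F=K$ and $\Delta_n=0$. For $f\in\cF_\tau\cup\cT$, the row $x_j$ can influence $f_i$ only if $\bP_{ij}\ne0$. Thus $\Gamma(\cdot)\le m$ for every subclass of $\cF_\tau$. This is the only way in which $m$ is used, so the $m$ of \cite[Assumption~1]{CDKS} would serve equally well. For subclasses of $\cF_\tau^{\rm st}$, Proposition~\ref{spectral} also gives
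\begin{equation}\label{gam}
\Gamma(v)\lesssim\lambda^2v^{-2/\gamma}\qquad\text{for }v\ge4C_0\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{rate}]
Take $\cF=\cF_\tau^\circ$ and $\delta=0$. Then $Q\le(1+C_0)^2\tau^2$ and $H(0)/(n\pi)\lesssim\tau^{-p}/(n\pi)=\tau^2$.

We claim that $H(v)\lesssim v^{-p}$ for $0<v\le K$. If $v\ge2C_0\tau$, then $\cT_{v/2}$ is a $v$-cover of $\cF_\tau^\circ$. Otherwise $H(v)\le H(0)\lesssim\tau^{-p}\lesssim v^{-p}$.

The range $u\le96C_0\tau$ contributes $\lesssim\tau^2$ to $\cD$. Using \eqref{gam} on the rest, we find
\[
\cD\lesssim\tau^2+\int_0^{2K}u\,\min\Big\{1,\ \frac{\lambda^2}n\,u^{-p-2/\gamma},\ \frac mn\,u^{-p}\Big\}\,du .
\]
For $a>2$, a change of variables shows that $\int_0^\infty u\min\{1,xu^{-a}\}\,du$ is a constant multiple of $x^{2/a}$. We use this with $a=p+2/\gamma>2$. For $x\le1$, splitting at $u=x^{1/p}$ gives $\int_0^{2K}u\min\{1,xu^{-p}\}\,du\lesssim\rho_p(x)$. These two bounds prove the theorem.
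\end{proof}

\begin{proof}[Proof of Corollary~\ref{nets}]
The risk is at most $4K^2$, so we may assume $\tau<1$. Take $\delta=1/n\le\tau^2$. In both cases, Lemma~\ref{approx} gives $Q\lesssim\tau^2$ and $H(\delta)\lesssim\tau^{-p}\log^3n$. Part (ii) now follows from \eqref{local}. In part (i), $H(\delta)/(n\pi)\lesssim\tau^2$, and by \eqref{gam},
\[
\cD\lesssim\tau^2+\frac{\lambda^2\tau^{-p}\log^3n}n\int_\tau^{2K}u^{1-2/\gamma}\,du\lesssim\tau^2+\frac{\lambda^2\log^4n}n\,\tau^{2-p-2/\gamma}\lesssim\tau^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{hubs}]
Truncation is $1$-Lipschitz, so the elements of $\cT^{\rm clip}$ are $(L,\gamma,0)$-stable. We have $\|\bP\|_{1,\infty}\le\sqrt n\,\lambda\le k\sqrt n$. In the proof of Lemma~\ref{approx}(ii), we can therefore cover the filters by a grid of mesh $cv^{1/\gamma}/\sqrt n$ in $\theta$. This gives $v$-covers contained in $\cT^{\rm clip}$ with log-cardinality $\lesssim v^{-p}+\log n$.

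Let $\cF$ be such a cover at radius $\tau=(n\pi)^{-1/(2+p)}$, and take $\delta=0$. Then $Q\le\tau^2$ and $H(0)/(n\pi)\lesssim\tau^2+\log n/(n\pi)$. With $u_n=n^{-1/(p+2/\gamma)}$, Proposition~\ref{spectral} gives
\[
\cD\lesssim u_n^2+\frac1n\int_{u_n}^{2K}u^{1-2/\gamma}(u^{-p}+\log n)\,du\lesssim u_n^2\,(1+u_n^p\log^2n)\lesssim u_n^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{proof-lower}
Write $t=t_{i_*}$ and $\gamma_0=\prod_{\ell<i_*}(\alpha_\ell\wedge1)$. Then $\alpha_{i_*}^*=t/p$ and $\gamma_*=\gamma_0t/p$. We pad vectors with zeros when needed, and $e_1$ is the first unit vector. Every construction uses the filter $\psi(x)=\bS x$, whose entries lie in $[0,1]$.

\textbf{Step (I): Bumps.} For $h\in(0,1/16]$, the grid $(4h\mathbb Z)^t\cap[1/4,3/4]^t$ has $J\ge(16h)^{-t}$ points. Fix a smooth $\Psi:\R^t\to[0,1]$ that is supported in $(0,2)\times(-2,2)^{t-1}$ and equals one on $\{ve_1:1/8\le v\le1\}$. To each grid point $z$ we attach two indices $a=(z,\pm)$ and the bumps
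\[
\Psi_a(y)=\Psi\big(\pm(y-z)/h\big).
\]
The $2J$ supports are disjoint and lie in $\{y_1>1/8\}$. We call $z\pm he_1$ the \emph{peak} of $\Psi_a$.

Let the layer $g_{i_*}$ have first component $h^{\alpha_{i_*}}\sum_a\sigma_a\Psi_a(y_1,\ldots,y_t)$ and all other components zero. By scaling, its $\alpha_{i_*}$-H\"older norm is bounded uniformly in $h$ and in the binary vector $\sigma$. For $\ell>i_*$, put $g_\ell(y)=(y_1^{\alpha_\ell\wedge1},0,\ldots,0)$ on $[0,1]^{d_\ell}$. For $\ell<i_*$, put
\[
g_\ell(y)=(y_1+\chi_\ell(y_1),y_2,\ldots,y_t,0,\ldots,0)\qquad\text{on }[-M-\ell,M+\ell]^{d_\ell}.
\]
The functions $\chi_\ell$ will satisfy $\chi_\ell(0)=0$ and $|\chi_\ell|\le1$, and will have $\alpha_\ell$-H\"older norm at most $3$. Let $\Phi$ consist of the first $t$ components of $g_{i_*-1}\circ\cdots\circ g_0$, the empty composition being the identity. Since the supports are disjoint, the resulting regression functions are
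\[
f^\sigma=\sum_a\sigma_a\phi^a,\qquad\phi_i^a(x)=\zeta\,\Psi_a\big(\Phi(\psi_i(x))\big)^{\alpha_{i_*}^*/\alpha_{i_*}},\qquad\zeta=h^{t/p}.
\]
They belong to $\cT$ when $K$ is large enough, and Lemma~\ref{assouad} applies to any subfamily of the $\phi^a$.

\textbf{Step (II): Proof of (i).} Take $\chi_\ell=0$ and $h=\frac1{16}(n\pi)^{-p/(t(2+p))}$, and let the features be uniform on the $2J$ peaks. Then $\|\phi^a\|_2^2=\zeta^2/(2J)$ and $n\pi\zeta^2\le(16h)^{-t}\le J$. So $\E D_a\le1/2$ and $\P(D_a\le1)\ge1/2$. Lemma~\ref{assouad} gives the lower bound $\zeta^2/16\asymp(n\pi)^{-2/(2+p)}$.

\textbf{Step (III): Amplifying small displacements.} For (ii) and (iii) we choose the $\chi_\ell$ as follows. Put $r_0=h^{1/\gamma_0}$ and $r_{\ell+1}=r_\ell^{\alpha_\ell\wedge1}$, so that $r_0\le\cdots\le r_{i_*}=h$. Let $\chi_\ell$ be odd and $4h$-periodic. On $[0,2r_\ell]$ it interpolates linearly the values $0$, $r_{\ell+1}-r_\ell$, $0$ at the points $0$, $r_\ell$, $2r_\ell$, and on $[2r_\ell,2h]$ it vanishes. If $\alpha_\ell\ge1$, then $\chi_\ell=0$. Otherwise,
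\[
|\chi_\ell(y)-\chi_\ell(y')|\le2r_{\ell+1}\min\{1,|y-y'|/r_\ell\}\le2|y-y'|^{\alpha_\ell}.
\]
The requirements of Step (I) are therefore met. For a grid point $z$ and $|v|\le1$, the layer $g_\ell$ maps $z+r_\ell ve_1$ to $z+r_{\ell+1}ve_1$. Consequently,
\begin{equation}\label{amplify}
\Phi(z+r_0ve_1)=z+hve_1,\qquad\Phi(0)=0 .
\end{equation}

\textbf{Step (IV): Proof of (ii) and (iii).} Put $n'=n$ in (ii) and $n'=\lfloor n/(b+1)\rfloor$ in (iii). Define
\[
h=\tfrac1{16}(n')^{-1/(t+2/\gamma_0)},\qquad n_0=n'\wedge\lfloor r_0^{-2}\rfloor,\qquad G=\lfloor n'/n_0\rfloor .
\]
Either $G=1$, or $G\le2n'r_0^2\le(16h)^{-t}$. In both cases $G\le J$.

The graph consists of $G$ disjoint blocks, and the remaining nodes are isolated. In (ii), a block is a clique on $n_0$ nodes, each of which we call both a \emph{source} and a \emph{reader}. In (iii), a block is a complete bipartite graph between $n_0$ sources and $bn_0$ readers. Its degree ratio is $b$, so $\lambda^2\le k^2b$. In both cases, a reader's propagated feature is the mean of the sources in its block. Since $Gn_0\ge n'/2$, there are at least $n/8$ readers in total.

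Assign distinct grid points to the blocks. In the block with grid point $z$, source $j$ has the feature
\[
X_j=z+\tfrac14r_0\sqrt{n_0}\,\xi_j\,e_1\in[0,1]^d,
\]
where the $\xi_j$ are independent uniform signs. All nodes that are not sources have feature zero. The readers of this block receive $z+r_0(Z/4)e_1$, where $Z=n_0^{-1/2}\sum_j\xi_j$. All nodes that are not readers receive zero, where every bump vanishes.

We have $\E Z^2=1$ and $\E Z^4\le3$. The Paley--Zygmund inequality gives $\P(|Z|\ge1/2)\ge3/16$, and Chebyshev's inequality gives $\P(|Z|>4)\le1/16$. By symmetry, $\P(\pm Z/4\in[1/8,1])\ge1/16$ for each sign. We keep only the $2G$ bumps attached to the assigned grid points. Each block has at least $n/(8G)$ readers, so \eqref{amplify} gives $\|\phi^a\|_2^2\ge\zeta^2/(128G)$ for each of these bumps.

For every realization of $\bX$, the propagated features take at most $G$ nonzero values, and each value activates at most one bump. Hence at least $G$ of the $2G$ indices have $D_a=0$, and $\sum_a\P(D_a\le1)\ge G$. Lemma~\ref{assouad} gives the lower bound
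\[
\zeta^2/1024\asymp(n')^{-\frac{2t/p}{t+2/\gamma_0}}=(n')^{-\frac2{p+2/\gamma_*}} .
\]
This proves (ii). It also proves (iii), because there $n'\le n/b$.

\textbf{Step (V): Proof of (iv).} Take $\chi_\ell=0$. The graph consists of $G=\lfloor n/m\rfloor$ stars with $m-1$ leaves each, and isolated nodes. At least $n/4$ nodes are leaves, and a leaf receives the feature of its center. The propagated features take at most $2G$ nonzero values, two for each star.

First let $h=\frac1{16}(2G)^{-1/t}$, so that $J\ge2G$, and let the features be uniform on the $2J$ peaks. Then $\|\phi^a\|_2^2\ge\zeta^2/(8J)$, and at least $J$ indices have $D_a=0$. Lemma~\ref{assouad} gives the lower bound $\zeta^2/64\gtrsim(m/n)^{2/p}$.

Next let $h=1/16$ and keep a single bump $a$. Let each feature equal its peak with probability $1/(32G)$, and zero otherwise. By Markov's inequality, the first coordinate of a propagated feature exceeds $1/8$ with probability at most $1/(4G)$. A union bound over the two values of each star gives $\P(D_a=0)\ge1/2$. Moreover, $\|\phi^a\|_2^2\ge\zeta^2/(128G)\gtrsim m/n$, so Lemma~\ref{assouad} gives a lower bound of order $m/n$. The larger of the two bounds is the claim.\qed

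\section{Proofs for the approximation theory}\label{proof-approx}
\begin{proof}[Proof of Lemma~\ref{approx}]
(i) Each layer satisfies $|g_i(z)-g_i(z')|_\infty\le K|z-z'|_\infty^{\alpha_i\wedge1}$. Since $K\ge1$, it follows that $|\varphi(z)-\varphi(z')|\le K^{q+1}|z-z'|_\infty^\gamma$. Moreover, $|\psi_i(x)-\psi_i(y)|_\infty\le\beta\sum_j\bP_{ij}|x_j-y_j|_\infty$. This proves the first statement, and the triangle inequality gives the second.

(ii) By the Whitney extension theorem \cite[Chapter~VI, Theorem~4]{Stein}, each component of $g_i$ extends to $\R^{t_i}$ with H\"older norm at most some $K'\ge K$ that does not depend on the original cube. We may therefore regard all layers as maps between the fixed cubes $[-K',K']^{d_i}$. An $\alpha_i$-H\"older ball on a fixed cube of dimension $t_i$ has sup-norm entropy $\lesssim r^{-t_i/\alpha_i}$ at radius $r$ \cite{KT}. The number of choices of active variables is bounded. Replacing one layer at a time gives
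\[
\|g_q\circ\cdots\circ g_0-\widetilde g_q\circ\cdots\circ\widetilde g_0\|_\infty\lesssim\sum_i\|g_i-\widetilde g_i\|_\infty^{\alpha_i^*/\alpha_i}.
\]
Covering layer $i$ at radius $cv^{\alpha_i/\alpha_i^*}$ thus covers the readouts at radius $v/4$, with entropy $\lesssim\sum_iv^{-t_i/\alpha_i^*}\lesssim v^{-p}$.

The filters $\psi$ lie in a sup-norm ball of radius $M$ in a space of dimension at most $k$. By a volume comparison, at most $(1+2M/r)^k$ of them form an $r$-cover. Take $r=cv^{1/\gamma}$ and use the H\"older bound on $\varphi$ from (i). We obtain a $v/2$-cover of $\cT$ with entropy $\lesssim v^{-p}$, and hence a $v$-cover contained in $\cT$.

(iii) We quote two results. Lemma~4 of \cite{CDKS}, with $\rho=0$, concerns integers $N_0,\ldots,N_q$ exceeding fixed constants, and $N=\max_iN_i$. It provides a class $\cF(\bS,k,L_2,\boldsymbol w,s,K)$ with $L_2\lesssim\log n$, widths $\lesssim N$ and $s\lesssim N\log n$ that approximates each element of $\cT$ with sup-norm error
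\[
\lesssim\sum_{i=0}^q\Big(N_i^{-\alpha_i/t_i}+N_i\,n^{-\frac{\alpha_i+t_i}{2\alpha_i^*+t_i}}\Big)^{\alpha_i^*/\alpha_i}.
\]
Put $\nu=\tau^{-(2+p)}\in[1,n]$ and choose $N_i\asymp\nu^{t_i/(2\alpha_i^*+t_i)}$. Then $N\asymp\tau^{-p}$. Since $\nu\le n$, the $i$-th summand is $\lesssim\nu^{-\alpha_i^*/(2\alpha_i^*+t_i)}\le\tau$.

Proposition~1 of \cite{CDKS} states that for $0<\delta\le1$ this class satisfies
\[
\log\cN(\delta)\le(d^2k+k+s+1)\log\Big(\frac{2k(k+L_2+2)(\|\bS\|_{1,\infty}\vee1)^kd^k}{\delta}\prod_{j=0}^{L_2+1}(w_j+1)^2\Big).
\]
For $\delta=1/n$ and $\|\bS\|_{1,\infty}\le n$, the logarithm is $\lesssim\log^2n$, which gives the entropy bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CDKS} J.~Chen, C.~Donnat, O.~Klopp and J.~Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
\bibitem{DMM} I.~Doron-Arad, I.~Mehalel and E.~Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.
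\bibitem{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20:1893--1901, 1992.
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47:99--108, 2015.
\bibitem{GP} A.~Ghasemi and H.~Pishro-Nik. Minimax sample complexity of graph neural networks: lower bounds and structural effects. \emph{ICLR}, 2026.
\bibitem{Ju} H.~Ju, D.~Li, A.~Sharma and H.~R.~Zhang. Generalization in graph neural networks: improved PAC-Bayesian bounds on graph diffusion. \emph{AISTATS}, 2023.
\bibitem{KW} T.~N.~Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{KZ} A.~Kirichenko and H.~van Zanten. Minimax lower bounds for function estimation on graphs. \emph{Electron. J. Stat.} 12:651--666, 2018.
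\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2):3--86, 1959.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62(3), 2015.
\bibitem{SH} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48:1875--1897, 2020.
\bibitem{Stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81:73--205, 1995.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
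\bibitem{VZ} S.~Verma and Z.-L.~Zhang. Stability and generalization of graph convolutional neural networks. \emph{KDD}, 2019.
\bibitem{ZT} I.~Ziemann and S.~Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\end{thebibliography}
\end{document}
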